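# Limits of Logarithmic Regret for One-Warehouse Multi-Store Systems with Censored Demand and Scheduled Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu (2026) showed that a nonreplenishable warehouse can supply its stores with $O(\log T)$ regret using only censored sales. We show that no policy extends this guarantee to margins that change on known dates, and we determine the rate that replaces it. With one store, i.i.d. demand and one scheduled increase in the margin, the minimax regret is $\Theta(\sqrt T)$. It is $\Theta(\log T)$ if the same calendar is run backward or if lost sales are observed, and polylogarithmic if stock is ample. For every margin calendar of bounded quadratic variation, an explicit index gives the minimax regret up to logarithmic factors, over instances whose fluid solution serves every store in every period. For example, a mid-season increase of size $\varepsilon$ costs $\widetilde\Theta(1+\varepsilon^{3/2}\sqrt T)$. The lower bounds hold against the exact dynamic optimum.

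## 1. Introduction

In a one-warehouse multi-store (OWMS) system, a season's supply is bought once and shipped to stores period by period. The manager sees sales but not the demand that was turned away. For i.i.d. demand with densities bounded above and below, Bekci et al. (2023) obtained regret of square-root order in the horizon $T$, and Lyu (2026) reduced it to $O(\log T)$. Lyu's policy sets aside no periods for exploration. It follows the re-solved fluid solution using the sales generated along the way, and Lyu suggests that this design may carry over to other problems with censored feedback and a depleting resource.

The order $\log T$ cannot be lowered, because the newsvendor problem is a special case. We ask how widely it can hold. We keep demand i.i.d. and make one change: the cost of a lost sale follows a calendar known in advance. An example is a service commitment that tightens on a fixed date.

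This change creates an obstacle. If the margin will rise, the manager should save stock for later. The right amount depends on how much will sell at the higher stocking level used later. That part of the demand distribution is censored at today's level, and learning it after the rise is too late. The manager must either overstock now to learn it or risk saving the wrong amount.

### 1.1. Contributions

1. **A lower bound for every calendar.** We define an index $\Psi$ from the order statistics of past and future margins and prove that every policy has worst-case regret $\Omega(\log T+\Psi)$. One fixed scheduled increase makes $\Psi$ of order $\sqrt T$.

2. **A matching policy.** We give a policy with regret $O(\log^3T+\Psi\log^6T)$. Thus polylogarithmic regret is attainable exactly when $\Psi$ is polylogarithmic. For fixed piecewise-constant calendars the order is exact: $\Theta(\sqrt T)$ if some store's margin ever exceeds its opening value, and $\Theta(\log T)$ otherwise.

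3. **The source of the difficulty.** Polynomial regret needs censoring, scarce stock and a rising margin together. Removing any one of them restores logarithmic or polylogarithmic regret.

### 1.2. Related Literature

**OWMS control and learning.** Chao et al. (2025) study adaptive Lagrangian policies with known demand. Bekci et al. (2023) and Lyu (2026) treat unknown demand with constant costs. The strongest lower bound we know that applies under our density assumptions is the newsvendor bound $\Omega(\log T)$, stated by Besbes and Muharremoglu (2013) and given a corrected proof by Lyu et al. (2024).

**The cost of censoring.** With unlimited replenishment, censoring often leaves the order of regret unchanged. This holds for continuous i.i.d. demand (Huh and Rusmevichientong 2009, Besbes and Muharremoglu 2013). Up to logarithms, it also holds for adversarial demand (Lugosi et al. 2017) and for repeated seasons with time-varying costs (Han et al. 2026). Censoring is costly for offline data collected at low stocking levels (Kumar and Mouchtaki 2026). In our problem the policy chooses those levels, and the finite stock sets a deadline for learning.

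**Techniques.** Our lower bound charges information to regret, as Broder and Rusmevichientong (2012) do in pricing. Our policy follows a consumption plan, as in Jiang et al. (2020), with a linear correction in the spirit of Jasin (2014). It stocks optimistically to keep its data informative, as in Han et al. (2026). It estimates a distribution interval by interval, as in Han et al. (2020), who also show that the order of contexts can matter under one-sided feedback. Our treatment of carryover adapts the excess-inventory recursion of Huh and Rusmevichientong (2009) and Lyu (2026).

**Organization.** Section 2 defines the model and the index, and Section 3 gives the policy. Section 4 states the theorems and develops the analysis. Section 5 computes the rate for specific calendars, and Section 6 concludes. The appendices contain the remaining proofs.

**Notation.** Let $T\ge2$, $L:=\log(2T)$, $n_t:=T-t+1$ and $x^\pm:=\max\{\pm x,0\}$. Positive constants $c,C$ may vary between occurrences. Unless stated otherwise, they depend only on the primitives in Assumption 2.1.

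## 2. Problem Formulation

Index stores by $i\in[N]$ and periods by $t\in[T]$. Let $I_{i,t}$ be the stock at store $i$ and $C_t$ the total stock in the system, with $I_{i,1}=0$ and $C_1=W$. A possibly randomized policy uses past sales to choose levels $Y_{i,t}\ge I_{i,t}$ with $\sum_iY_{i,t}\le C_t$. Demand $D_{i,t}$ then arrives, and
$$
S_{i,t}=D_{i,t}\wedge Y_{i,t},\qquad I_{i,t+1}=Y_{i,t}-S_{i,t},\qquad C_{t+1}=C_t-\sum_iS_{i,t}.
$$

The costs are those of Lyu (2026, Section 2), except that the lost-sales penalty $b_{i,t}$ may depend on $t$. Let $h_i$ be the holding cost and $c_i$ the net shipping cost. Define the *margin* $a_{i,t}:=b_{i,t}-c_i$ and the expected sales $m_i(y):=\mathbb E[D_{i,t}\wedge y]$. Up to a term that no policy affects, the expected cost is
$$
J_T^\pi=\mathbb E\sum_{t,i}\ell_{i,t}(Y_{i,t}),\qquad \ell_{i,t}(y):=h_i\bigl(y-m_i(y)\bigr)-a_{i,t}m_i(y).
$$

**Assumption 2.1.** The primitives $N$, $h_i>0$, $0<\kappa<1<K$, $0<\bar\lambda<\underline a<\bar a$ and $Q<\infty$ are fixed and known.

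(i) The demand vectors are i.i.d. over time, with any dependence across stores. The unknown marginal $F_i$ has support $[0,1]$ and a continuous density with values in $[\kappa,K]$ there.

(ii) The calendar $a=(a_{i,t})$ is known, takes values in $[\underline a,\bar a]$, and satisfies $\sum_{t<T}(a_{i,t+1}-a_{i,t})^2\le Q$ for every $i$.

For a resource price $\lambda\in[0,\bar\lambda]$, define the critical ratio and the *reserve*, which is the planned sales from period $t$ onward:
$$
p_{i,t}(\lambda):=\frac{a_{i,t}-\lambda}{h_i+a_{i,t}-\lambda},\qquad
Z_t(\lambda):=\sum_{s\ge t}\sum_i m_i\bigl(F_i^{-1}(p_{i,s}(\lambda))\bigr).
$$

**Assumption 2.2.** The known initial stock satisfies $W\ge Z_1(\bar\lambda)$.

This makes the fluid solution serve every store in every period. Lyu's theorem for constant margins has no such condition. We need it for the upper bounds, and it only strengthens the lower bounds.

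Let $\lambda^*$ be the smallest $\lambda\in[0,\bar\lambda]$ with $Z_1(\lambda)\le W$. Put $y^*_{i,t}:=F_i^{-1}(p_{i,t}(\lambda^*))$ and $Z_t:=Z_t(\lambda^*)$. The fluid value is $V:=\sum_{t,i}\ell_{i,t}(y^*_{i,t})$, and the regret is $R_T(\pi):=J_T^\pi-V$.

**Proposition 2.3.** *Let $\Gamma_{i,t}(y):=(\ell_{i,t}+\lambda^*m_i)(y)-(\ell_{i,t}+\lambda^*m_i)(y^*_{i,t})$. Then*
$$
R_T(\pi)=\mathbb E\sum_{t,i}\Gamma_{i,t}(Y_{i,t})+\lambda^*\,\mathbb EC_{T+1},\tag{2.1}
$$
*and $c(y\wedge1-y^*_{i,t})^2\le\Gamma_{i,t}(y)\le C(y-y^*_{i,t})^2$ for $y\ge0$.*

*Proof.* The identity follows from $\mathbb E\sum_{t,i} m_i(Y_{i,t})=W-\mathbb EC_{T+1}$ and $\lambda^*(W-Z_1)=0$. The bounds follow by integrating $\Gamma_{i,t}'(y)=(h_i+a_{i,t}-\lambda^*)(F_i(y)-F_i(y^*_{i,t}))$. ∎

Hence the known-distribution optimum $J_T^*:=\inf_\pi J_T^\pi$ is at least $V$. The minimax regrets of a calendar against the two benchmarks are
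$$
\mathcal R(a):=\inf_\pi\sup R_T(\pi),\qquad \mathcal R^*(a):=\inf_\pi\sup\,(J_T^\pi-J_T^*)\le\mathcal R(a).
$$
The suprema range over demand laws and stocks that satisfy Assumptions 2.1 and 2.2.

To define the index, let $A_{i,t}(k)$ be the $k$th largest of the past margins $a_{i,1},\dots,a_{i,t-1}$, with value $0$ if $k\ge t$. Let $U_{i,t}(l)$ be the $l$th largest of the upcoming margins $a_{i,t},\dots,a_{i,T}$. Put
$$
G_{i,t}(k,l):=\bigl(U_{i,t}(l)-A_{i,t}(k)\bigr)^+,\qquad H_t(l):=\frac{l^2(t-1)}{T\,n_t},
$$
and
$$
\Psi=\Psi(a):=\max_{i\in[N],\ 1\le k<t\le T,\ 1\le l\le n_t}\ \min\left\{k\,G_{i,t}(k,l)^2,\ \frac{G_{i,t}(k,l)\,H_t(l)}{k}\right\}.\tag{2.2}
$$
The index depends on the calendar alone. Section 4.1 explains its two terms.

## 3. The Probe-and-Reserve Policy

The policy divides periods at random between two tasks. In a *probe* period it stocks somewhat above its estimate of the fluid level, so that the sales are informative. In the other periods it steers the remaining stock toward the estimated reserve.

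### 3.1. The Executable Recursion

A *forecast* for period $t$ consists of estimates $\hat\lambda_t\in[0,\bar\lambda]$, $\hat Z_t$ and $\hat y_{i,t}$ of $\lambda^*$, $Z_t$ and $y^*_{i,t}$, together with probe levels $y^{\rm p}_{i,t}$. It may use only coins and data from periods up to $t-2$. This lag makes the next target independent of the current demand. The constants $\chi,\chi_1,\chi_2$ below depend only on the primitives and are fixed in Appendix A.

**Algorithm 1 (Probe and Reserve).** Set $\tilde C_0=\tilde C_1=W$. In each period $t$:

1. **Correction.** Compute the forecast and
$$\hat u_t:=\operatorname{Proj}_{[-1,\hat\lambda_t]}\bigl(\chi(\tilde C_{t-1}-\hat Z_t)/n_t\bigr).$$
2. **Target.** Toss a fair coin. On heads, probe with $X_{i,t}:=\operatorname{Proj}_{[0,1]}(y^{\rm p}_{i,t})$. On tails, set $X_{i,t}:=\operatorname{Proj}_{[0,1]}(\hat y_{i,t}+\hat u_t)$.
3. **Shipment.** Set $Y_{i,t}:=\max\{I_{i,t},X_{i,t}\}$. The first time this is infeasible, stop shipping for the rest of the season.
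4. **Accounting.** Record the data $S_{i,t}\wedge X_{i,t}=D_{i,t}\wedge X_{i,t}$ and set $\tilde C_{t+1}:=\tilde C_t-\sum_i(D_{i,t}\wedge X_{i,t})$.

In the analysis, $X_t$, $\tilde C_t$ and the forecasts refer to the run with an unlimited warehouse and no stop. This run agrees with the real one until the real one stops, and its $\tilde C_t$ may become negative.

### 3.2. Forecasts from Demand Models

A *model* is a function $\hat F:\mathbb R\to\mathbb R$ whose difference quotients lie in $[\kappa,K]$. The restriction of $F_i$ to $[0,1]$, extended linearly, is a model. Define
$$
M_{\hat F}(p):=(1-p)\hat F^{-1}(p)+\int_0^p\hat F^{-1}(v)\,dv.\tag{3.1}
$$
For the true law, $M_{F_i}(p)=m_i(F_i^{-1}(p))$.

Given a model $\hat F_{i,s}$ for each store and each period $s\in[T]$, let $\hat Z_t(\lambda):=\sum_{s\ge t}\sum_iM_{\hat F_{i,s}}(p_{i,s}(\lambda))$. The *plug-in estimates* take $\hat\lambda_t$ to be the smallest $\lambda\in[0,\bar\lambda]$ with $\hat Z_1(\lambda)\le W$, or $\bar\lambda$ if there is none, and set
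$$
\hat Z_t:=\hat Z_t(\hat\lambda_t),\qquad \hat y_{i,t}:=\hat F_{i,t}^{-1}\bigl(p_{i,t}(\hat\lambda_t)\bigr).
$$
Their accuracy will be expressed through the following combination of per-period errors $\delta=(\delta_s)_{s\in[T]}$:
$$
\langle\delta\rangle_t:=\delta_t+\frac1{n_t}\sum_{s\ge t}\delta_s+\frac1T\sum_{s<t}\delta_s.\tag{3.2}
$$

### 3.3. Model Fitting and Probe Design

**Model fitting.** Take points $x<y$ of the grid $\{0,1/T,\dots,1\}$. Let $\nu$ count the periods $s\le t-2$ with $X_{i,s}\ge y$, and let $\varphi$ be the fraction of them with $x\le D_{i,s}<y$. Both are observable. Whenever $\nu\ge1$, require
$$
|\hat F(y)-\hat F(x)-\varphi|\le\chi_1\Bigl(\sqrt{(y-x)L/\nu}+L/\nu\Bigr).\tag{3.3}
$$
Consider the models with $\hat F(0)=0$ that are linear between grid points and have slope one outside $[0,1]$. Among those satisfying all the constraints (3.3), choose the one with lexicographically smallest grid values. This is linear programming. If there is none, use $\hat F(y)=y$. In period $t$, use the chosen model of store $i$ for all $s$, and form the plug-in estimates.

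**Lifted margins.** Let $\mathcal D$ be the set of powers of two in $[1,2T]$. For each store $i$ and pair $(k,l)\in\mathcal D^2$, find the first $t$, if any, with
$$
k<t,\qquad l\le n_t,\qquad k\,G_{i,t}(k,l)^2\le\Psi.\tag{3.4}
$$
Assign the lift $\sqrt{\Psi/k}$ to the $k$ periods before $t$ with the largest margins, breaking ties by date. Let $\tilde a_{i,s}$ be $a_{i,s}$ plus the largest lift assigned to $s$, if any. Define $\tilde A_{i,t}(k)$ from $\tilde a$ as $A_{i,t}(k)$ is defined from $a$.

**Probe levels.** Set
$$
\mathcal E_{i,t}(v):=\sum_{k\in\mathcal D}\sqrt{\frac{(v-\tilde A_{i,t}(k))^+}{k}},\qquad
\omega_t:=\sum_i\bigl\langle(\mathcal E_{i,t}(a_{i,s}))_{s\in[T]}\bigr\rangle_t,
$$
and
$$
y^{\rm p}_{i,t}:=\hat y_{i,t}+\chi_2\bigl(\sqrt L\,\omega_t+\tilde a_{i,t}-a_{i,t}\bigr).\tag{3.5}
$$
The amount added in (3.5) is deterministic and can be computed before the season.

## 4. Main Results and Regret Analysis

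**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, for every $T\ge2$ and every calendar $a$,*
$$
c\bigl(\log T+\Psi(a)\bigr)-C\ \le\ \mathcal R^*(a)\ \le\ \mathcal R(a)\ \le\ C\min\bigl\{\sqrt T,\ \log^3T+\Psi(a)\log^6T\bigr\}.
$$

The second theorem identifies what is needed for polynomial regret. Call a calendar *$\theta$-front-loaded*, for $\theta\in(0,1]$, if $a_{i,t}\ge a_{i,s}$ for all $i$ whenever $t\le\theta T$ and $s\ge t$. Nonincreasing calendars are $1$-front-loaded.

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, there are policies with the following guarantees.*

*(i) If the demand laws are known, $R_T\le C\log T$ for every calendar.*

*(ii) If demand is observed without censoring, $R_T\le C\log T$ for every calendar.*

*(iii) If $W\ge NT$, then $R_T\le C\log^3T$ for every calendar.*

*(iv) If the calendar is $\theta$-front-loaded, $R_T\le C_\theta\log T$.*

*In (iii) and (iv), the laws are unknown and demand is censored.*

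Theorem 4.2 is proved in Appendix B.

### 4.1. High-Level Idea of the Analysis

Cut the season before period $t$. Suppose that $l$ upcoming margins exceed all but $k$ past margins by $G$. Then a band of demand values of width about $G$ matters in $l$ future periods but has been visible in only about $k$ past ones.

Seeing the band $k$ more times requires overstocking by about $G$ each time, at total cost $kG^2$. Without these observations, the mass of the band is uncertain by $\sqrt{G/k}$, so the reserve is uncertain by about $l\sqrt{G/k}$. An error found at the cut can be spread over $n_t$ periods, whereas one known from the start could have been spread over $T$. The extra cost is
$$
\frac{l^2G}{k}\Bigl(\frac1{n_t}-\frac1T\Bigr)=\frac{G\,H_t(l)}k.
$$
These are the two terms of (2.2). Step 1 proves that every policy pays one of them. Steps 2 and 3 prove that, up to logarithms, nothing more has to be paid.

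### 4.2. Analytical Setup in Quantile Space

For $\lambda\in[0,\bar\lambda]$, the critical ratios lie in a fixed interval $[p_-,p_+]\subset(0,1)$. They decrease in $\lambda$, and increase in the margin, at rates in $[c,C]$. Therefore $y^*_{i,t}\in[c,1-c]$ and $|y^*_{i,t}-y^*_{i,s}|\le C|a_{i,t}-a_{i,s}|$.

Since $M_{\hat F}'(p)=(1-p)(\hat F^{-1})'(p)$ almost everywhere, every model satisfies
$$
\hat F^{-1}(p_{i,t}(\lambda))\text{ and }M_{\hat F}(p_{i,t}(\lambda))\text{ decrease in }\lambda\in[0,\bar\lambda]\text{ at rates in }[c,C].\tag{4.1}
$$

**Lemma 4.3.** *Let $\delta_s:=\max_i\sup_{0\le y\le y^*_{i,s}}|\hat F_{i,s}(y)-F_i(y)|$. The plug-in estimates satisfy*
$$
|\hat\lambda_t-\lambda^*|+|\hat Z_t-Z_t|/n_t+\|\hat y_t-y_t^*\|\le C\langle\delta\rangle_t.
$$
*If $\hat F_{i,s}\ge F_i-\rho_s$ on $[0,1]$ for all $i,s$, with $\rho_s\ge0$, then also $\hat\lambda_t-\lambda^*\le\frac CT\sum_s\rho_s$.*

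This lemma and those of Steps 2 and 3 are proved in Appendix A.

### 4.3. Step 1: Bounding the Regret from Below

A policy with small regret must hold nearly the right reserve at every date. Its remaining stock is therefore an estimator of $Z_t$.

**Lemma 4.4.** *Suppose that $\lambda^*\ge\bar\lambda/2$, $2\le t\le T$, $0<\beta\le Nn_t$ and $\mathbb E|C_t-Z_t|\ge\beta/8$. Then*
$$
R_T(\pi)\ge c\,\frac{\beta^2T}{(t-1)n_t}-C.
$$

*Proof.* Write $R:=R_T(\pi)$ and $\sigma_s:=\sum_i(m_i(Y_{i,s})-m_i(y^*_{i,s}))$. Proposition 2.3 gives $\mathbb E\sum_s\sigma_s^2\le CR$ and $\mathbb EC_{T+1}\le CR$.

Since $\lambda^*>0$, we have $W=Z_1$. Thus $C_t-Z_t$ equals $-\sum_{s<t}\sigma_s$ plus a sum of $t-1$ martingale differences bounded by $N$. It follows that
$$
\beta^2/64\le\mathbb E(C_t-Z_t)^2\le C(t-1)(R+1).
$$

Let $\mathcal H_t$ be the history before period $t$. Accounting for the remaining sales gives
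$$
C_t-Z_t=\mathbb E\Bigl[\sum_{s\ge t}\sigma_s+C_{T+1}\Bigm|\mathcal H_t\Bigr].
$$
By Cauchy–Schwarz, $\beta/8\le C\sqrt{n_tR}+CR$. Because $\beta\le Nn_t$, this implies $R\ge c\beta^2/n_t$. Average the two lower bounds on $R$ and use $\frac1{t-1}+\frac1{n_t}=\frac T{(t-1)n_t}$. ∎

**Proposition 4.5.** *For every calendar, $\mathcal R(a)\ge c\Psi-C$.*

*Proof.* We may assume that $\Psi\ge\Psi_0$, where the constant $\Psi_0\ge\bar a$ is fixed below. Let $(i,t,k,l)$ attain (2.2), and let $A$, $U$, $G=U-A$ and $H$ be the corresponding quantities. Put $\tau:=t-1$. From $\Psi\le kG^2$ and $\Psi\le GH/k\le\bar a\,l\tau/(kT)$ we obtain
$$
kG\ge1,\qquad k\le\frac{\bar a}{\Psi_0}\cdot\frac{l\tau}T.\tag{4.2}
$$

**Two instances.** In instance 0, demands are independent and uniform on $[0,1]$. Put $\lambda_0:=\bar\lambda/2$ and let $W$ be the value of $Z_1(\lambda_0)$ in this instance. The fluid level of store $i$ at margin $v$ is then
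$$P(v):=\frac{v-\lambda_0}{h_i+v-\lambda_0}.$$
Let $y_0:=(P(A)+P(U))/2$. Both $y_0-P(A)$ and $P(U)-y_0$ are at least $cG$.

Choose a smooth $\psi:[0,1]\to[0,1]$ that vanishes on $[0,y_0]$, increases to $1$, equals $1$ on $[P(U),(1+p_+)/2]$, and decreases to $\psi(1)=0$. We can arrange $|\psi'|\le C/G$. Since $\int|\psi'|=2$, we then have $\int(\psi')^2\le C/G$.

Instance 1 has the same stock $W$ and independent demands. Only the law of store $i$ changes, to
$$
F^1(y):=y-\Delta\psi(y),\qquad \Delta:=\eta\sqrt{G/k},
$$
where $\eta>0$ is a small constant. By (4.2), $\Delta\le\eta G$. For small $\eta$, the density of $F^1$ therefore lies in $[\kappa,K]$, and $\Delta\le(1-p_+)/2$.

**The reserves differ.** The shift $(F^1)^{-1}(p)-p$ lies in $[0,\Delta]$. It equals $0$ for $p\le y_0$ and $\Delta$ for $P(U)\le p\le p_+$. Let $d_s$ be the increase in planned period-$s$ sales from instance 0 to instance 1, at the common price $\lambda_0$. By (3.1),
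$$
0\le d_s\le\Delta,\qquad d_s=0\ \text{ if }a_{i,s}\le A,\qquad d_s\ge(1-p_+)\Delta\ \text{ if }a_{i,s}\ge U.
$$
Hence $\sum_{s<t}d_s\le k\Delta$ and $c\,l\Delta\le\sum_sd_s\le T\Delta$.

By (4.1), for small $\eta$ there is a price $\lambda_1\le\bar\lambda$ at which planned sales in instance 1 total $W$, and
$$
c\,l\Delta/T\le\lambda_1-\lambda_0\le C\Delta.
$$
So both instances satisfy Assumption 2.2, and both have $\lambda^*\ge\bar\lambda/2$.

Let $\beta$ be the reserve $Z_t$ of instance 1 minus that of instance 0. Both plans sell $W$ in total, so $\beta$ is the decrease in planned sales over the first $\tau$ periods. By (4.1),
$$
\beta\ge c\,\tau(\lambda_1-\lambda_0)-k\Delta\ge c'\Delta\frac{l\tau}T-k\Delta,
$$
where $c'$ depends on neither $\eta$ nor $\Psi_0$. Take $\Psi_0\ge2\bar a/c'$. Then (4.2) gives
$$
\frac{c'}2\,\Delta\frac{l\tau}T\le\beta\le Nn_t.\tag{4.3}
$$

**The instances are hard to distinguish before period $t$.** Fix a policy. If its regret in instance 0 exceeds $\Psi$, we are done, so suppose it does not.

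Fewer than $k$ periods $s<t$ have $a_{i,s}>A$. In any other period $s<t$, choosing $Y_{i,s}>y_0$ incurs $\Gamma_{i,s}\ge cG^2$ in instance 0. Therefore
$$
\mathbb E_0\,\#\{s<t:Y_{i,s}>y_0\}\le k+C\Psi/G^2\le Ck.
$$
When $Y_{i,s}\le y_0$, the sales vector has the same conditional law in both instances. Otherwise its conditional Kullback–Leibler divergence is at most that of the demand laws. Bounding the latter by the chi-squared divergence gives $\Delta^2\kappa^{-1}\int(\psi')^2\le C\eta^2/k$.

By the chain rule, the histories before period $t$ have divergence at most $C\eta^2$. For small $\eta$, Pinsker's inequality bounds their total variation distance by $1/2$.

**Conclusion.** The history determines whether $C_t$ lies above the midpoint of the two reserves. In one of the instances, $C_t$ is therefore on the wrong side with probability at least $1/4$, and so $\mathbb E|C_t-Z_t|\ge\beta/8$. In that instance, Lemma 4.4 and (4.3) give
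$$
R_T(\pi)\ge c\,\Delta^2\frac{l^2\tau}{Tn_t}-C=c\,\eta^2\frac{GH}k-C\ge c\,\eta^2\Psi-C.\qquad∎
$$

The proof never uses $Y_{i,t}\ge I_{i,t}$. The bound therefore persists if stores can return stock to the warehouse for free.

### 4.4. Step 2: Reducing Regret to Forecast Error

Define the forecast error
$$
e_t:=|\hat\lambda_t-\lambda^*|+|\hat Z_t-Z_t|/n_t+\|\hat y_t-y^*_t\|+\|y^{\rm p}_t-y^*_t\|,
$$
and let
$$
\Xi:=\mathbb E\Bigl[\sum_t\|X_t-y^*_t\|^2+\lambda^*\tilde C_{T+1}^++\tilde C_{T+1}^-\Bigr].
$$

**Lemma 4.6.** *Let $X_t\in[0,1]^N$ be any targets determined by independent coins and the demands up to period $t-2$. Implementing them by steps 3 and 4 of Algorithm 1 gives $R_T\le C(1+\Xi)$.*

**Lemma 4.7.** *For a suitable $\chi$ and any forecasts determined by the coins and demands up to period $t-2$, Algorithm 1 satisfies $\Xi\le C(L+\sum_t\mathbb Ee_t^2)$.*

Together, the lemmas give
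$$
R_T\le C\Bigl(L+\sum_t\mathbb Ee_t^2\Bigr).\tag{4.4}
$$
When the laws are known, we can take $e_t=0$. Hence $0\le J_T^*-V\le C\log T$.

### 4.5. Step 3: Bounding the Forecast Error

The first lemma is statistical. The second is deterministic and connects the probe design to the index.

**Lemma 4.8.** *For suitable $\chi_1$ and $\chi_2$, the forecasts of Section 3.3 satisfy*
$$
\sum_t\mathbb Ee_t^2\le C\Bigl(1+L\sum_t\omega_t^2+\sum_{t,i}(\tilde a_{i,t}-a_{i,t})^2\Bigr).
$$

**Lemma 4.9.** *We have $\sum_{t,i}(\tilde a_{i,t}-a_{i,t})^2\le C\Psi L^2$ and $\sum_t\omega_t^2\le C(L^2+\Psi L^5)$.*

Substituting into (4.4) gives $\mathcal R(a)\le C(L^3+\Psi L^6)$. Appendix B proves by standard arguments that $\mathcal R(a)\le C\sqrt T$ and $\mathcal R^*(a)\ge c\log T-C$.

Finally, Proposition 4.5 and $J_T^*-V\le C\log T$ give $\mathcal R^*(a)\ge c\Psi-C\log T$. Average the two lower bounds on $\mathcal R^*(a)$, with a small constant weight on this last one. The result is $\mathcal R^*(a)\ge c(\log T+\Psi)-C$, which proves Theorem 4.1. ∎

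## 5. Rates for Specific Calendars

**Fixed seasonal profiles.** Let $a_{i,t}=\alpha_i(t/T)$. Each $\alpha_i:[0,1]\to[\underline a,\bar a]$ is assumed Lipschitz on each of finitely many intervals of positive length that partition $[0,1]$. Assumption 2.1(ii) then holds with $Q$ independent of $T$. In the next result, constants may depend on the profiles.

**Corollary 5.1.** *If $\sup\alpha_i>\alpha_i(0)$ for some $i$, both minimax regrets are $\Theta(\sqrt T)$. Otherwise they are $O(\log^3T)$. In the second case they are $\Theta(\log T)$ if each profile is nonincreasing or piecewise constant.*

*Proof.* In the first case, there are $\varepsilon>0$ and $0<x_0<x_1<x_2$ such that $\alpha_i\le\alpha_i(0)+\varepsilon$ on $[0,x_0]$ and $\alpha_i\ge\alpha_i(0)+2\varepsilon$ on $[x_1,x_2]$. Take $t=\lfloor x_0T\rfloor$, $k=\lceil\sqrt T\rceil$ and $l=\lfloor(x_2-x_1)T\rfloor$. For large $T$ we have $G\ge\varepsilon$ and $H\ge cT$, so $\Psi\ge c\sqrt T$.

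In the second case, the first $k$ margins are at least $\sup\alpha_i-Ck/T$. Thus $G\le Ck/T$, and $H\le T$ gives $\Psi\le C$. Theorem 4.1 now yields the first two claims. The profiles in the last claim are front-loaded, so Theorem 4.2(iv) applies. ∎

For example, one store with margin $1$ in the first half of the season and $2$ in the second has minimax regret $\Theta(\sqrt T)$. Exchanging the halves leaves the fluid value unchanged and makes the regret $\Theta(\log T)$.

**A single peak.** Suppose that all margins are constant, except that one store's margin is higher by $\varepsilon$ in periods $\tau+1,\dots,\tau+d$. Here $\tau\ge1$, and $\varepsilon$, $\tau$ and $d$ may depend on $T$.

**Corollary 5.2.** *Up to constant factors, $1+\Psi$ equals*
$$
1+\varepsilon^{3/2}\,d\sqrt{\frac{\tau}{T(T-\tau)}}.
$$
*Both minimax regrets have this order up to logarithmic factors.*

*Proof.* Put $H_0:=H_{\tau+1}(d)\le\tau$, so that the display equals $1+\varepsilon^{3/2}\sqrt{H_0}$. Each minimum in (2.2) is at most the geometric mean $G^{3/2}\sqrt H$ of its terms. Consider a tuple with $G>0$, so that $G=\varepsilon$.

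If $t-1\le\tau$, then $l\le d$ and $H\le H_0$. Otherwise $t-1=\tau+r$ with $0<r<d$, $k>r$ and $l\le d-r$. In that case, either $r\le\tau$ and $H\le2H_0$, or $r>\tau$ and $GH/k\le\varepsilon(\tau+r)/r\le2\varepsilon$. This proves the upper bound.

For the lower bound, we may assume $\varepsilon^{3/2}\sqrt{H_0}\ge\max\{\varepsilon,\varepsilon^2\}$. Then $1\le\sqrt{H_0/\varepsilon}\le\tau$. Taking $t=\tau+1$, $l=d$ and $k=\lceil\sqrt{H_0/\varepsilon}\rceil$ gives $\Psi\ge\varepsilon^{3/2}\sqrt{H_0}/2$. ∎

| Calendar | Minimax regret, up to logarithms |
|---|---|
| Lasting increase of size $\varepsilon$ at mid-season | $1+\varepsilon^{3/2}\sqrt T$ |
| Mid-season peak of fixed height and length $d$ | $1+d/\sqrt T$ |
| Closing peak of fixed height and length $d\le T/2$ | $\sqrt d$ |

Every exponent between $0$ and $1/2$ occurs. For any fixed $\epsilon>0$, a mid-season increase as small as $T^{-1/3+\epsilon}$ already forces polynomial regret.

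## 6. Conclusion

Logarithmic regret with finite stock relies on today's sales revealing what is needed to plan for later periods. Constant and falling margins have this property. A scheduled increase can destroy it, even though demand is i.i.d. and the schedule is known, and the index $\Psi$ measures the resulting loss.

Two gaps remain. For general calendars, our upper and lower bounds differ by powers of $\log T$. Our upper bounds also do not cover stocks so small that the fluid solution closes a store in some periods.

## Appendix A. Technical Bounds for the Policy

### A.1. Proof of Lemma 4.3

At $y=F_i^{-1}(p)$, the difference $\hat F_{i,s}^{-1}(p)-y$ has the sign of $F_i(y)-\hat F_{i,s}(y)$ and at most $1/\kappa$ times its magnitude. By (3.1),
$$
|\hat Z_t(\lambda^*)-Z_t|\le C\sum_{s\ge t}\delta_s.
$$
Under the one-sided hypothesis, the same argument gives $\hat Z_1(\lambda^*)-Z_1\le C\sum_s\rho_s$.

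If $\hat\lambda_t>\lambda^*$, then $\hat Z_1(\hat\lambda_t)\ge W\ge Z_1$, and (4.1) gives $cT(\hat\lambda_t-\lambda^*)\le\hat Z_1(\lambda^*)-Z_1$. This proves the one-sided claim.

If $\hat\lambda_t<\lambda^*$, then $\hat Z_1(\hat\lambda_t)\le W=Z_1$, so $cT(\lambda^*-\hat\lambda_t)\le Z_1-\hat Z_1(\lambda^*)$.

In both cases, $|\hat\lambda_t-\lambda^*|\le\frac CT\sum_s\delta_s\le C\langle\delta\rangle_t$. The other two errors are bounded by evaluating at $\lambda^*$ and applying (4.1) once more. ∎

### A.2. Proof of Lemma 4.6

Let $\bar Y_{i,t}\in[0,1]$ be the stocking levels in the run with an unlimited warehouse, and let $o_{i,t}:=\bar Y_{i,t}-X_{i,t}\ge0$.

**Carryover.** Fix a store and drop its index. With $g_t:=(X_t-X_{t+1})^+$, we have $o_1=0$ and
$$
o_{t+1}\le(o_t+g_t-D_t)^+.
$$
The pair $(o_t,g_t)$ is independent of $D_t$. The function $\Lambda(x):=\mathbb E(x-D_t)^+$ is convex, with $\Lambda(x)\le Kx^2/2$ and $\Lambda(2)=2-\mathbb ED_t\le2-\kappa/2$. For $o,g\in[0,1]$, convexity gives
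$$
\Lambda(o+g)\le\tfrac12\Lambda(2o)+\tfrac12\Lambda(2g)\le(1-\kappa/4)\,o+Kg^2.
$$
Taking expectations and summing yields $\sum_t\mathbb Eo_t\le C\sum_t\mathbb Eg_t^2$. Moreover,
$$
g_t\le|X_t-y_t^*|+|X_{t+1}-y^*_{t+1}|+C|a_{t+1}-a_t|.
$$
Assumption 2.1(ii) now gives $\sum_{t,i}\mathbb Eo_{i,t}\le C(1+\Xi)$.

**Stopping.** By induction, $Y_{i,t}\le\bar Y_{i,t}$, so stopping does not increase holding costs or sales at any store. If the policy stops in period $t$, then $C_t<N$, so it has already sold more than $W-N$. The unlimited run sells at most $W-\tilde C_{T+1}+\sum_{t,i} o_{i,t}$ in total. Hence stopping increases the expected cost by at most
$$\bar a\,\mathbb E\Bigl[N+\tilde C_{T+1}^-+\sum_{t,i} o_{i,t}\Bigr].$$

**Cost of the targets.** Each $\ell_{i,t}$ is Lipschitz, so replacing $\bar Y$ by $X$ changes the expected cost by at most $C\sum_{t,i}\mathbb Eo_{i,t}$. The computation behind (2.1) gives
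$$
\mathbb E\sum_{t,i}\ell_{i,t}(X_{i,t})-V=\mathbb E\sum_{t,i}\Gamma_{i,t}(X_{i,t})+\lambda^*\mathbb E\tilde C_{T+1}\le C\,\Xi.
$$
Adding these bounds proves the lemma. ∎

### A.3. Proof of Lemma 4.7

Put
$$
x_t:=\tilde C_t-Z_t,\qquad u_t:=\operatorname{Proj}_{[-1,\lambda^*]}(\chi x_t/n_t),\qquad \tilde e_t:=e_t+1/n_t,
$$
with $Z_{T+1}=0$. Since $|\tilde C_{t-1}-\tilde C_t|\le N$, we have $|\hat u_t-u_t|\le C\tilde e_t$. Therefore
$$
\|X_t-y_t^*\|\le C(|u_t|+\tilde e_t).\tag{A.1}
$$

The function $m_i$ is nondecreasing and has slope at least $c$ on a neighborhood of $y^*_{i,t}$ of fixed size. So there is $c_0>0$, independent of $\chi$, with
$$
u\bigl[m_i(\operatorname{Proj}_{[0,1]}(y^*_{i,t}+u))-m_i(y^*_{i,t})\bigr]\ge c_0u^2\qquad(-1\le u\le\bar\lambda).
$$
Let $\mathbb E_t$ condition on all coins and demands before period $t$. The coin shows tails with probability $1/2$, and $m_i$ is $1$-Lipschitz, so
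$$
u_t\,\mathbb E_t[x_{t+1}-x_t]\le-\tfrac{c_0}2u_t^2+C|u_t|\tilde e_t.\tag{A.2}
$$

Define the potential
$$
\Phi_n(x):=\max_{-1\le u\le\lambda^*}\Bigl\{ux-\frac{nu^2}{2\chi}\Bigr\}.
$$
The maximizer at $(n_t,x_t)$ is $u_t$. By strong concavity and $|x_{t+1}-x_t|\le N$, every $u\in[-1,\lambda^*]$ satisfies
$$
ux_{t+1}-\frac{(n_t-1)u^2}{2\chi}\le\Phi_{n_t}(x_t)-\frac{n_t(u-u_t)^2}{2\chi}+u_t(x_{t+1}-x_t)+\frac{u_t^2}{2\chi}+C|u-u_t|.
$$
The two terms involving $u-u_t$ sum to at most $C/n_t$. Take $\chi:=4/c_0$, maximize over $u$, and apply (A.2) and Young's inequality. This gives
$$
\mathbb E_t\Phi_{n_t-1}(x_{t+1})\le\Phi_{n_t}(x_t)-\tfrac{c_0}4u_t^2+C\tilde e_t^2+C/n_t.
$$

Either $x_1=0$, or $x_1>0$ and $\lambda^*=0$. In both cases $\Phi_T(x_1)=0$. At the other end, $\Phi_0(x_{T+1})=\lambda^*\tilde C_{T+1}^++\tilde C_{T+1}^-$. Summing over $t$ and using (A.1) proves the lemma. ∎

### A.4. Proof of Lemma 4.8

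**A good event.** Fix a store and grid points $x<y$. Whether $X_{i,s}\ge y$ is decided before $D_{i,s}$ is drawn. The demands in such periods, padded with independent copies, are therefore i.i.d. with law $F_i$. The indicator of $[x,y)$ has variance at most $K(y-x)$.

Apply Bernstein's inequality and a union bound over stores, grid pairs and sample sizes $\nu\le T$. For large $\chi_1$, with probability at least $1-1/T$, every $F_i$ satisfies all the constraints (3.3) in all periods. Its grid interpolant is then feasible in the fitting step.

Next, let $k_0$ be the smallest power of two above a large constant multiple of $L$. We may assume $k_0\in\mathcal D$, since otherwise $T$ is bounded. By Hoeffding's inequality and a union bound, the following holds with probability at least $1-1/T$. For all $i$ and $k_0\le k<t$, at least $k/4$ of the $k$ periods before $t$ with the largest $\tilde a_{i,s}$ are probe periods no later than $t-2$.

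Let $\Omega$ be the intersection of these two events.

**The probes are high enough.** For $v\ge0$, let
$$
q_i(v):=F_i^{-1}\Bigl(\frac{(v-\lambda^*)^+}{h_i+(v-\lambda^*)^+}\Bigr).
$$
This function is nondecreasing and Lipschitz, with $q_i(0)=0$, $q_i\le1$ and $q_i(a_{i,s})=y^*_{i,s}$. We show by induction that, on $\Omega$,
$$
y^{\rm p}_{i,s}\ge q_i(\tilde a_{i,s})\quad\text{for all }i,s.\tag{A.3}
$$

Assume (A.3) for $s<t$. Fix a store, drop its index, and let $\hat F$ be its model in period $t$. Fix $v\in[\underline a,\bar a]$ and $0\le y\le q(v)$. For $k\in\mathcal D$ with $k\ge k_0$, let $z_k$ be $\min\{y,q(\tilde A_t(k))\}$ rounded down to the grid. The points $z_k$ are nonincreasing in $k$, vanish for $k\ge t$, and satisfy
$$
y-z_k\le C(v-\tilde A_t(k))^++1/T.\tag{A.4}
$$
The intervals $[z_{2k},z_k)$ and $[z_{k_0},y]$ partition $[0,y]$.

Suppose that $[z_{2k},z_k)$ has length $w>0$. Then $k<t$, and by the induction hypothesis at least $k/4$ periods up to $t-2$ had target at least $z_k$. The increments of $\hat F$ and $F$ over this interval thus differ by at most
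$$
\min\Bigl\{Kw,\ C\bigl(\sqrt{wL/k}+L/k\bigr)\Bigr\}\le C\sqrt{wL/k}.
$$
Over $[z_{k_0},y]$, of length $w\le1$, they differ by at most $Kw\le C\sqrt{wL/k_0}$, because $k_0\le CL$.

Add these bounds and use (A.4). The largest $k\in\mathcal D$ contributes at least $\sqrt{\underline a/(2T)}$ to $\mathcal E_t(v)$, which absorbs the rounding terms. We obtain
$$
\sup_{0\le y\le q(v)}|\hat F(y)-F(y)|\le C\sqrt L\,\mathcal E_t(v).\tag{A.5}
$$

By Lemma 4.3, the plug-in errors in period $t$ are at most $C\sqrt L\,\omega_t$, where $C$ does not depend on $\chi_2$. Choose $\chi_2$ to be at least this constant and at least the Lipschitz bound for the $q_i$. Then (3.5) gives
$$
y^{\rm p}_{i,t}\ge y^*_{i,t}+\chi_2(\tilde a_{i,t}-a_{i,t})\ge q_i(\tilde a_{i,t}),
$$
which completes the induction.

**Summation.** On $\Omega$, we have shown that $e_t\le C\bigl(\sqrt L\,\omega_t+\sum_i(\tilde a_{i,t}-a_{i,t})\bigr)$. Off $\Omega$, the same bound holds with a constant added, because $\hat F(0)=0$ keeps the plug-in errors bounded. Since $\mathbb P(\Omega^c)\le2/T$, the lemma follows. ∎

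### A.5. Proof of Lemma 4.9

Fix a store and drop its index. Each pair $(k,l)$ contributes at most $k\cdot\Psi/k=\Psi$ to the sum of squared lifts. As $|\mathcal D|\le CL$, the first claim follows. For the second, we bound the three terms of (3.2) in turn.

**The current period.** Pad the list of past margins with zeros. When $a_t$ joins the list, the sum of its $k$ largest entries grows by exactly $(a_t-A_t(k))^+$. Thus $\sum_t(a_t-A_t(k))^+\le k\bar a$. Since $\tilde A_t\ge A_t$, Cauchy–Schwarz gives
$$
\sum_t\mathcal E_t(a_t)^2\le|\mathcal D|\sum_{k\in\mathcal D}\frac1k\sum_t(a_t-A_t(k))^+\le CL^2.\tag{A.6}
$$

**Past periods.** At most $k$ periods $s<t$ have $a_s>\tilde A_t(k)$. Hence
$$
\frac1T\sum_{s<t}\mathcal E_t(a_s)\le\frac1T\sum_{k\in\mathcal D}\sqrt{k\bar a}\le \frac C{\sqrt T}.
$$
The squares of these terms sum over $t$ to at most $C$.

**Future periods.** Fix $k,l\in\mathcal D$ with $k<t$ and $l\le n_t$. We claim that
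$$
\frac{l^2}{n_t^2}\cdot\frac{(U_t(l)-\tilde A_t(k))^+}{k}\le\Psi\Bigl(\frac1{t-1}+\frac1{n_t}\Bigr).\tag{A.7}
$$
If the first period $t'$ satisfying (3.4) is at most $t$, then
$$
\tilde A_t(k)\ge A_{t'}(k)+\sqrt{\Psi/k}\ge U_{t'}(l)\ge U_t(l),
$$
and the left side of (A.7) is zero. Otherwise $kG_t(k,l)^2>\Psi$, so (2.2) forces $G_t(k,l)/k\le\Psi/H_t(l)$. This gives (A.7), because $l^2/(n_t^2H_t(l))=\frac1{t-1}+\frac1{n_t}$.

Now group the upcoming margins by ranks $l,\dots,2l-1$. The terms of $\mathcal E_t$ with $k\ge t$ sum to at most $C/\sqrt t$. Applying (A.7) to the others gives
$$
\frac1{n_t}\sum_{s\ge t}\mathcal E_t(a_s)\le\sum_{l\in\mathcal D,\ l\le n_t}\frac l{n_t}\mathcal E_t(U_t(l))\le\frac C{\sqrt t}+CL^2\sqrt{\Psi\Bigl(\frac1{t-1}+\frac1{n_t}\Bigr)},
$$
where the last term is absent for $t=1$. The squares sum to at most $C(L+\Psi L^5)$. ∎

## Appendix B. Logarithmic Regimes and Remaining Proofs

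### B.1. One-Sided Models

Let $\mathcal A$ be a deterministic set of periods. Let $F_i^{\rm e}(x)$ be the fraction of probe periods in $\mathcal A$ with $D_{i,s}<x$, or zero if there are none. Put $\rho:=\max_i\sup_x|F_i^{\rm e}(x)-F_i(x)|$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that an empirical distribution function of $n$ i.i.d. samples has uniform error above $x$ with probability at most $2e^{-2nx^2}$. Here the sample size is binomial and independent of demand, so
$$
\mathbb E\rho^2\le C/(1+|\mathcal A|).\tag{B.1}
$$

Suppose that $F_i^{\rm e}$ is observed on $[0,z]$, with $z\le1$. This holds when all probe targets of store $i$ in $\mathcal A$ are at least $z$. Define
$$
F_i^\uparrow(y):=\inf_{0\le x\le z}\bigl\{F_i^{\rm e}(x)+K(y-x)^+-\kappa(x-y)^+\bigr\},
$$
$$
F_i^\downarrow(y):=\sup_{0\le x\le z}\bigl\{F_i^{\rm e}(x)+\kappa(y-x)^+-K(x-y)^+\bigr\}.
$$
Both are models. For $y\in[0,1]$, the density bounds and the choice $x=y\wedge z$ give
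$$
-\rho\le F_i^\uparrow(y)-F_i(y)\le\rho+K(y-z)^+,\qquad -\rho-K(y-z)^+\le F_i^\downarrow(y)-F_i(y)\le\rho.\tag{B.2}
$$

### B.2. Proof of Theorem 4.2

**Part (i).** Use exact forecasts in (4.4).

**Part (ii).** Use the plug-in estimates from $F_i^\uparrow$ with $\mathcal A=\{1,\dots,t-2\}$ and $z=1$, and set $y^{\rm p}_t=\hat y_t$. Lemma 4.3, (B.1) and (B.2) give $\mathbb Ee_t^2\le C/t$. Apply (4.4).

**Part (iii).** Here $\lambda^*=0$ and $\tilde C_{T+1}\ge0$. Use Section 3.3 with no lifts, with $\hat\lambda_t=0$, and with $\omega_t:=\sum_i\mathcal E_{i,t}(a_{i,t})$. Probe in every period.

The induction in Appendix A.4 still applies, since (A.5) directly gives $\|\hat y_t-y_t^*\|\le C\sqrt L\,\omega_t$. By (A.6), $\Xi\le CL^3$. Apply Lemma 4.6.

**Part (iv).** Constants now also depend on $\theta$, and we may assume $\theta T\ge2$. For each $j\ge0$ with $2^{j+1}\le\theta T$, let epoch $j$ consist of periods $2^j,\dots,2^{j+1}-1$.

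From epoch $j$, form $F^\uparrow_{i,j}$, $F^\downarrow_{i,j}$ and $\rho_j$ as in Appendix B.1. Take $\mathcal A$ to be the epoch without its last period, and take $z=z_{i,j}$ to be the smallest value of $\operatorname{Proj}_{[0,1]}(y^{\rm p}_{i,t})$ in the epoch. Let $j(t)$ be the last epoch that ends before $t$. For $t=1$, put $j(1)=-1$, with identity models and $\rho_{-1}=1$. Since $2^{j(t)}\ge\theta t/4$, (B.1) gives $\mathbb E\rho_{j(t)}^2\le C/t$.

In period $t$, use the plug-in estimates with $\hat F_{i,s}:=F^\uparrow_{i,j(s\wedge t)}$, and the probe levels
$$
y^{\rm p}_{i,t}:=\bigl(F^\downarrow_{i,j(t)}\bigr)^{-1}\bigl(p_{i,t}(\hat\lambda_t)\bigr).
$$
By (B.2), (4.1) and the one-sided part of Lemma 4.3,
$$
y^*_{i,t}-y^{\rm p}_{i,t}\le C\bar\rho_t,\qquad \bar\rho_t:=\rho_{j(t)}+\frac1T\sum_{s=1}^T\rho_{j(s\wedge t)}.\tag{B.3}
$$
This holds whatever the earlier levels $z_{i,j}$ were. The variable $\bar\rho_t$ is constant within each epoch, and Minkowski's inequality gives $\mathbb E\bar\rho_t^2\le C/t$.

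Let $s$ be any period after epoch $j$. The calendar is front-loaded, so $y^*_{i,s}\le y^*_{i,t}$ for every $t$ in that epoch. By (B.3), $(y^*_{i,s}-z_{i,j})^+\le C\bar\rho_{2^j}$. By (B.2), both models from epoch $j$ therefore have error at most $\rho_j+C\bar\rho_{2^j}$ on $[0,y^*_{i,s}]$.

It follows that the models used in period $t$ satisfy $\mathbb E\delta_s^2\le C/(s\wedge t)$. Minkowski's inequality then gives $\mathbb E\langle\delta\rangle_t^2\le C/t$, and Lemma 4.3 bounds the plug-in errors. The error of $y^{\rm p}_t$ is controlled by (4.1) and the bound just obtained for $F^\downarrow_{i,j(t)}$. Hence $\mathbb Ee_t^2\le C/t$, and (4.4) completes the proof. ∎

### B.3. The Bound $\mathcal R(a)\le C\sqrt T$

Let $t_0:=\lceil\sqrt T\rceil$. Through period $t_0+1$, use identity models and probe level $1$, so that $e_t\le C$. Afterward, use the plug-in estimates from $F_i^\uparrow$ with $\mathcal A=[t_0]$ and $z=1$, and set $y_t^{\rm p}=\hat y_t$. Lemma 4.3, (B.1) and (B.2) give $\mathbb Ee_t^2\le C/t_0$ in these periods. By (4.4), $R_T\le C(L+t_0+T/t_0)\le C\sqrt T$. ∎

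### B.4. The Bound $\mathcal R^*(a)\ge c\log T-C$

This is the newsvendor argument (see Lyu et al. 2024), included to cover time-varying margins. Take $W=NT$, so that $\lambda^*=0$. Lemma 4.6 with $X_t=y_t^*$ gives $J_T^*-V\le C$.

Let demands be independent across stores. Let them be uniform except at store 1, whose law is $F_\zeta(y)=y+\zeta y(1-y)$ with $|\zeta|\le\min\{1-\kappa,K-1\}$. This smooth family has Fisher information at most $1/\kappa$. Give $\zeta$ a fixed smooth prior that vanishes at the endpoints and has finite Fisher information $I_0$. By the van Trees inequality (Gill and Levit 1995), every estimator based on $t-1$ uncensored samples has Bayes mean squared error at least $1/(I_0+(t-1)/\kappa)\ge c/t$.

The fluid level $y=y^*_{1,t}(\zeta)$ has derivative $-y(1-y)/F_\zeta'(y)\le-c$. Let $\hat\zeta$ minimize $|Y_{1,t}\wedge1-y^*_{1,t}(\cdot)|$. Then
$$
|\hat\zeta-\zeta|\le C\,|Y_{1,t}\wedge1-y^*_{1,t}(\zeta)|.
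$$
By Proposition 2.3, the prior average of $R_T(\pi)$ is at least $c\sum_t1/t$. Subtracting $J_T^*-V\le C$ proves the claim. ∎
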